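# QUIET REFERENCES: BOUNDS FOR SENSITIVITY CERTIFICATES WHEN ONLY THE CONTRAST IS LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many paired interventions are needed to certify $\sup_z|\Delta(z)|\le\tau$ on $[-1,1]^d$ when the contrast $\Delta$ is $L$-Lipschitz but its bounded noise varies arbitrarily with the reference $z$. We take $L\ge1$, $\tau\le1/2$, error level at most $1/16$, and margin $m=\tau-|\Delta|\ge\gamma$. At a constant noise level the known bounds scale as $L^d\int m^{-(d+2)}$. A procedure that searches for low-variance references replaces the factor $m^{-2}$ by an explicit functional of the local distribution of the variance, without knowing that distribution. For $(L/16)$-Lipschitz contrasts we prove a matching minimax lower bound for every variance distribution on $[0,1/4]$ shared by all cells of a grid of side about $\gamma/L$. Matches are up to dimension-dependent constants and a factor $\log\log(1/\gamma)$. For such contrasts, every exponent between $d+1$ and $d+2$ occurs at constant average variance, no oracle allows less than $d+1$, and lowering the noise can raise the minimax cost polynomially. The procedure is also optimal oracle by oracle when the variance is $L$-Lipschitz. For every Hölder exponent $\beta<1$ no procedure is: on an explicit class, the smallest possible loss has order $\gamma^{-d(1-\beta)/(d+2\beta)}$.

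## 1 INTRODUCTION

Nearby references have nearly the same contrast, but they need not have nearly the same noise. Any of them can certify their common neighbourhood, so it may pay to look for a quiet one. Looking also costs pairs. We study this trade-off for the worst-case controlled sensitivity

$$M=\sup_{z\in[-1,1]^d}|\Delta(z)|,$$

with reports SENSITIVE, INSENSITIVE, and UNRESOLVED at tolerance $\tau$.

Anonymous (2027), henceforth the source paper, brackets the cost of an INSENSITIVE report by the margin integral $L^d\int m^{-(d+2)}$, where $m=\tau-|\Delta|$. Its upper bound covers every bounded paired oracle. Its lower bound covers two Bernoulli kernels whose noise is determined by the contrast, and other paired laws are explicitly left aside. Its variance-adaptive variant changes the confidence radii and keeps the references.

We show how far the upper bound can be improved within the same access contract. Let $V$ be the variance at a random reference near $z$, and let $\alpha$ be the error level. The relevant quantity is

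$$L^d\int m^{-d}\,\inf_{u\ge m}\left\{\frac{u\log(1/\alpha)}{m^2}+\frac{\mathbb E[1/\max\{V,u\}]}{\Pr(V\le u)}\right\}dz. \tag{1}$$

The first term pays for measuring the contrast at a reference of variance at most $u$. The second pays for finding one: about $1/\Pr(V\le u)$ references must be tried, and rejecting one of variance $V$ can take $1/V$ pairs.

For example, take binary costs with no effect, so that $m\equiv\tau$, and a baseline risk that is uniformly distributed on $[0,1]$ within each small cell. The average variance is $1/3$, so substituting it into a Bernstein bound leaves the order $L^d\tau^{-(d+2)}$ unchanged. Our procedure uses $L^d\tau^{-(d+1)}$ pairs, up to logarithms.

### 1.1 THEOREM-LEVEL RELATION TO EARLIER RESULTS

**Theorem 1: choosing references by their noise.** Integral bounds for certified Lipschitz optimization are due to Bachoc et al. (2021) without noise and to de Montbrun & Gerchinovitz (2024) with noise. The sharpest noisy results we know are those of Zhao (2026). For Gaussian noise of common variance $\sigma^2$ and a slope margin, Zhao matches $\sigma^2$ times the integral with exponent $d+2$, up to constants and an iterated logarithm, and identifies high-confidence constants. We therefore do not claim the iterated-logarithm confidence term as new. Li et al. (2023) use variance-adaptive radii in tree search. Proposition 2 shows that radii alone cannot give our rates: with boundedly many references per cell, the exponent can remain $d+2$ when (1) has exponent $d+1$.

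Preferring low-noise measurements is a known idea. Neufeld et al. (2014) allocate samples among finitely many unbiased estimators, and Kirschner & Krause (2018) exploit known heteroscedastic noise in bandits. Our rule for leaving a reference adapts the failure-rate strategies of Berry et al. (1997) to squared differences.

**Theorems 2–4: the cost of finding quiet references.** Theorem 2 combines the source paper's caps, the variance-plus-range cost of estimating a bounded mean (Dagum et al., 2000; Lu et al., 2021), and Zhao's averaging over cap centres. It holds even for a procedure that knows the variance field. Theorems 3 and 4 show that not knowing it can cost polynomially more.

The closest search results concern infinitely many arms (Carpentier & Valko, 2015; Aziz et al., 2018), where the learner must return a good arm. A certifier need not return a quiet reference, and it could pool brief visits to many of them. Lemma 4 shows that pooling does not avoid the second term of (1).

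**Contributions.** The principal result is the upper and lower pair in Theorems 1 and 3. Under the conditions of Corollary 2, it identifies (1) as the minimax cost, up to constants and an iterated logarithm. Corollary 1 and Theorem 4 place the boundary of oracle-by-oracle optimality, on the Hölder scale, at Lipschitz variance.

## 2 TARGET, ORACLE, AND VARIANCE PROFILE

Let $\mathcal Z=[-1,1]^d$ with the max norm. Throughout,

$$L\ge1,\qquad 0<\gamma\le\tau\le\tfrac12,\qquad 0<\alpha\le\tfrac1{16}.$$

We treat one candidate. Replacing $\alpha$ by $\alpha/p$ in the upper bound gives family-wise validity over $p$ candidates.

**Assumption 1 (bounded paired oracle).** An oracle is a Markov kernel $\nu=(\nu_z)_{z\in\mathcal Z}$ on $[-1,1]$ whose mean $\Delta(z)$ is $L$-Lipschitz. A query at $z$ costs one pair and returns a fresh difference $Y=C^+-C^-$ with law $\nu_z$. The variance $v(z)$ of $\nu_z$ is unknown and unrestricted.

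Every such kernel is realized by the costs $C^\pm=(1\pm Y)/2$. A procedure chooses its queries $x_1,x_2,\ldots$ sequentially, possibly at random, and $T$ is their number.

A procedure is *valid* if two conditions hold for every oracle. A wrong decisive report has probability at most $\alpha$. If $|M-\tau|\ge\gamma$, failure to give a decisive report also has probability at most $\alpha$. This is the source paper's criterion with equal error levels.

Cost bounds refer to two conditions on the true contrast:

- **(H1)** $m(z)=\tau-|\Delta(z)|\ge\gamma$ for every $z$.
- **(H2)** $\Delta$ is $(L/16)$-Lipschitz. This is the slope requirement in the source paper's (C3).

Validity is always required over all oracles of Assumption 1.

**Cells and profiles.** At depth $k$, partition $\mathcal Z$ into $2^{dk}$ congruent dyadic cubes. On each cube, $\Delta$ oscillates by at most $\epsilon_k=2L2^{-k}$. The *leaves* are the cubes at depth $D=\lceil\log_2(8L/\gamma)\rceil$, so $\gamma/8<\epsilon_D\le\gamma/4$.

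The *profile* $F_c$ of a leaf $c$ is the law of $v(X)$ for $X$ uniform on $c$. Write $F_z$ for the profile of the leaf containing $z$. For $V\sim F$, put $F(u)=\Pr(V\le u)$ and define

$$R_F(u)=\frac{\mathbb E[1/\max\{V,u\}]}{F(u)}=\int_u^\infty\frac{F(w)}{F(u)}\frac{dw}{w^2},\qquad 
\Psi_\lambda(F,m)=\inf_{u\ge m}\left\{\frac{\lambda u}{m^2}+R_F(u)\right\}. \tag{2}$$

Here $\lambda\ge1$, $0<m\le1$, and $R_F(u)=\infty$ when $F(u)=0$. The first expression shows that $R_F$ is nonincreasing. It follows that $\Psi_\lambda(F,m)$ is nonincreasing in $m$. Also, $m^2\Psi_\lambda(F,m)$ is nondecreasing in $m$, and

$$\lambda/m\le\Psi_\lambda(F,m)\le2\lambda/m^2,\qquad \Psi_{r\lambda}\le r\Psi_\lambda\quad(r\ge1). \tag{3}$$

Let $B_z$ be the union of the leaves at distance less than $6m(z)/(5L)$ from $z$. Under (H1), all its points are within $2m(z)/L$ of $z$. Finally, set

$$\ell=\log(1/\alpha),\qquad G=\lceil\log_2(8/\gamma)\rceil,\qquad \bar\ell=\log(2^{d+4}G^2/\alpha).$$

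The ratio $\bar\ell/\ell$ is $O_d(\log G)$ in general and $O_d(1)$ when $\alpha\le1/G$.

## 3 VARIANCE-PROFILE CERTIFICATES AND LOWER BOUNDS

**Theorem 1 (quiet-reference certificate).** There is a valid procedure, depending only on $(d,L,\tau,\gamma,\alpha)$, such that every oracle satisfying (H1) has

$$\mathbb E_\nu T\le4\cdot10^6\,(8L)^d\int_{\mathcal Z}\frac{\Psi_{\bar\ell}(F_z,m(z))}{m(z)^d}\,dz. \tag{4}$$

The same holds if the uniform law on each leaf is replaced by any prescribed law on that leaf, both in the procedure and in the profile.

The procedure stays at a reference while its running variance estimate is small and leaves as soon as the estimate is large. By (3), its cost never exceeds the order $\bar\ell L^d\int m^{-(d+2)}$. The proof is in Appendix A.

**Theorem 2 (lower bound for every oracle).** For every valid procedure and every oracle satisfying (H1)–(H2),

$$\mathbb E_\nu T\ge\frac{\ell}{256}\Big(\frac L6\Big)^d\int_{\mathcal Z}\frac{\max\{m(z),\inf_{B_z}v\}}{m(z)^{d+2}}\,dz. \tag{5}$$

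In particular, even a noiseless oracle costs order $\ell L^d\int m^{-(d+1)}$, because the procedure must exclude rare large differences. The proof is in Appendix B.

**Theorem 3 (variance-profile lower bound).** Fix $\Delta$ satisfying (H1)–(H2), and assign to each leaf $c$ any law $F_c$ on $[0,1/4]$. Let $\mathcal K$ be the class of oracles with exactly this contrast and these profiles. Every valid procedure, including one designed for $\mathcal K$, satisfies

$$\sup_{\nu\in\mathcal K}\mathbb E_\nu T\ge2^{-18}\Big(\frac L6\Big)^d\int_{\mathcal Z}\frac{\min_{x\in B_z}\Psi_\ell(F_x,m(z))}{m(z)^d}\,dz. \tag{6}$$

The proof is in Appendix C. The next two corollaries give conditions under which the upper and lower bounds meet.

**Corollary 1 (Lipschitz variance).** Suppose an oracle satisfies (H1)–(H2) and $v$ is $L$-Lipschitz. Put $J_v=L^d\int(v+m)m^{-(d+2)}$. On this oracle, every valid procedure has $\mathbb ET\ge c_d\ell J_v$, and the procedure of Theorem 1 has $\mathbb ET\le C_d\bar\ell J_v$.

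*Proof.* Since $\inf_{B_z}v\ge v(z)-2m(z)$, the numerator in (5) is at least $(v(z)+m(z))/4$. For the upper bound take $u=v(z)+m(z)$ in (2). Then $F_z(u)=1$, so $R_{F_z}(u)=1/u\le u/m(z)^2$. □

**Corollary 2 (minimax law and its exponents).** In Theorem 3, let all leaves have the same profile $F$. Write $T^\star=\inf\sup_{\nu\in\mathcal K}\mathbb E_\nu T$, with the infimum over valid procedures. Then

$$c_dL^d\int\frac{\Psi_\ell(F,m)}{m^d}\ \le\ T^\star\ \le\ C_d\frac{\bar\ell}{\ell}L^d\int\frac{\Psi_\ell(F,m)}{m^d}. \tag{7}$$

If $F(u)=(4u)^a$ on $[0,1/4]$, then, with constants depending only on $a$,

$$\Psi_\ell(F,m)\asymp\begin{cases}\ell/m,&0<a<1,\\ m^{-1}\sqrt{\ell\,(\ell+\log(1/m))},&a=1,\\ \ell/m+(\ell/m^2)^{a/(a+1)},&a>1.\end{cases}$$

*Proof.* Theorems 1 and 3 and (3) give (7). For the power law, $R_F(u)=1/u$ when $u\ge1/4$, and otherwise

$$R_F(u)=u^{-a}\int_u^{1/4}w^{a-2}\,dw+4(4u)^{-a}.$$

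On $(0,1]$, its order in the three cases is $u^{-1}$, $u^{-1}\log(e/u)$, and $u^{-a}$. Values $u>1$ do not improve on $u=1$ in (2).

For the upper estimates take, respectively, $u=m$, $u=m\sqrt{1+\log(1/m)/\ell}$, and $u=\max\{m,(m^2/\ell)^{1/(a+1)}\}$. The lower estimate $\ell/m$ always holds. For $a>1$, one of $\ell u/m^2$ and $u^{-a}$ is at least $(\ell/m^2)^{a/(a+1)}$. For $a=1$, use the arithmetic–geometric mean inequality when $u\le\sqrt m$, and the first term of (2) otherwise. □

At fixed $\alpha$, the margin exponent is thus $d+\max\{1,2a/(a+1)\}$, apart from logarithms. A point mass at $1/4$ gives $d+2$. The average variance is a positive constant in all these cases.

The example in Section 1 behaves like $a=1$. Take $\gamma=\tau$ and independent Bernoulli$(\mu(z))$ costs. Then $v=2\mu(1-\mu)$, and uniform $\mu$ gives $F(u)=1-\sqrt{1-2u}\in[u,2u]$ for $u\le1/2$. Hence $R_F(u)=O(u^{-1}\log(e/u))$, and Theorem 1 gives the stated cost.

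**Proposition 1 (less noise can cost more).** Let $\Delta\equiv\tau-\gamma$. Let every profile put mass $q\le1/2$ at $0$ and mass $1-q$ at $w\in(\gamma,1/4]$, where $q>0$. Then

$$\Psi_\ell(F,\gamma)=\min\left\{\frac{\ell+1}{\gamma}+\frac{1-q}{qw},\ \frac{\ell w}{\gamma^2}+\frac1w\right\}.$$

In particular, fix $d,L,\tau,\alpha$, put $q=\gamma$, and let $\gamma\to0$. For $w=1/4$, we have $T^\star=O(\bar\ell\gamma^{-(d+1)})$. For $w=\sqrt\gamma$, we have $T^\star=\Omega(\gamma^{-(d+3/2)})$.

*Proof.* We have $R_F(u)=1/u+(1-q)/(qw)$ for $u<w$, and $R_F(u)=1/u$ for $u\ge w$. The function $\ell u/\gamma^2+1/u$ increases on $[\gamma,\infty)$. Hence the minimum is at $u=\gamma$ or $u=w$. Apply (7). □

Lowering $w$ makes noisy references slower to recognize, while they remain expensive to use.

**Proposition 2 (many references are necessary).** Let $\Delta\equiv\tau-\gamma$, and let all profiles equal a fixed law $F$ on $[0,1/4]$ with $F(0)=0$. A valid procedure that never queries more than $k2^{dD}$ distinct references satisfies

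$$\sup_{\nu\in\mathcal K}\mathbb E_\nu T\ge c(d,k,F)\,\ell L^d\gamma^{-(d+2)},\qquad c(d,k,F)>0.$$

With $k=2$, this covers the source paper's tree under any valid choice of radii and batch sizes. The proof is in Appendix C.

The hard oracles of Theorem 3 may have discontinuous variance. A polynomial search cost also occurs at every Hölder exponent below one.

**Theorem 4 (Hölder variance).** Fix $d,L,\tau,\alpha$ and $\beta\in(0,1)$, and put $\theta=d(1-\beta)/(d+2\beta)$. Let $\mathcal H_\beta$ contain the oracles with $\Delta\equiv\tau-\gamma$ whose variance satisfies $|v(x)-v(y)|\le\|x-y\|^\beta$ and vanishes somewhere in every leaf. For sufficiently small $\gamma$, with constants $c,C>0$ independent of $\gamma$:

(a) each $\nu\in\mathcal H_\beta$ admits a valid procedure with $\mathbb E_\nu T\le C\bar\ell\gamma^{-(d+1)}$;

(b) every valid procedure has $\sup_{\nu\in\mathcal H_\beta}\mathbb E_\nu T\ge c\gamma^{-(d+1+\theta)}$;

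(c) the procedure of Theorem 1 has $\sup_{\nu\in\mathcal H_\beta}\mathbb E_\nu T\le C\bar\ell\gamma^{-(d+1+\theta)}$.

Any lower bound that holds for all valid procedures at one oracle, such as a KL cap-packing bound, is at most the cost in (a). By (b), no single procedure matches such a bound up to logarithms over general paired oracles, even for constant contrasts. The proof is in Appendix D.

## 4 SCOPE AND CONCLUSION

When only the contrast is smooth, the margin integral does not determine the cost of certification. Under (H1)–(H2) and a common profile on $[0,1/4]$, the functional (1) determines the minimax cost up to $C_d\bar\ell/\ell$.

The gain over Bernstein's bound requires the variance to change within leaves. Bounds (4) and (6) need not agree when neighbouring leaves have very different profiles. The exponent in Theorem 4 is sharp for $\mathcal H_\beta$; we do not claim that it is the largest loss over all Hölder variance fields. On sensitive instances we prove validity and a deterministic budget cap only. The numerical constants are loose, and no experiment is reported.

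## REFERENCES

Anonymous. Sharp certificates for worst-case controlled cost sensitivity. Under review, ICLR 2027.

M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5), 1997.

A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.

P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5), 2000.

É. de Montbrun and S. Gerchinovitz. Certified multifidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 12(4), 2024.

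J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

W. Li, C.-H. Wang, G. Cheng, and Q. Song. Optimum-statistical collaboration towards general and efficient black-box optimization. *TMLR*, 2023.

P. Lu, C. Tao, and X. Zhang. Variance-dependent best arm identification. *UAI*, 2021.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

J. Neufeld, A. György, C. Szepesvári, and D. Schuurmans. Adaptive Monte Carlo via bandit allocation. *ICML*, 2014.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## APPENDIX

## A PROOF OF THEOREM 1

We use two standard inequalities. First, take $n\ge2$ i.i.d. observations in $[-1,1]$, with sample mean $\bar Y$ and unbiased sample variance $\hat v$. Theorem 4 of Maurer & Pontil (2009), rescaled and applied to both tails, gives

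$$\Pr\left(|\bar Y-\mathbb EY|>\sqrt{\frac{2\hat v\lambda}{n}}+\frac{14\lambda}{3(n-1)}\right)\le4e^{-\lambda}. \tag{8}$$

Second, the running means $\bar W_t$ of nonnegative integrable i.i.d. variables form a reverse martingale. Doob's maximal inequality gives

$$\Pr\big(\sup_t\bar W_t>u\big)\le\mathbb EW_1/u. \tag{9}$$

**Search at level $u$.** Fix a leaf with profile $F$, and draw a reference uniformly from it. One *step* takes two fresh observations there and records $W=(Y-Y')^2/4$. This variable lies in $[0,1]$ and has mean $v/2$. As soon as the mean of the $W$'s recorded during the current visit exceeds $u$, draw a new independent reference and begin a new visit.

Call a reference *loud* if $v>4u$. We claim that, if the search runs forever,

$$\mathbb E[\text{number of steps at loud references}]\le8R_F(u). \tag{10}$$

Assume $F(u)>0$. By (9), a reference with $v\le u$ is never left with probability at least $1/2$. The expected number of visits is therefore at most $2/F(u)$.

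Let $\sigma$ be the length of a visit to a loud reference. The increments $W_j-u$ have mean at least $v/4$, and their sum up to $\min\{\sigma,t\}$ is at most $1$. Wald's identity and $t\to\infty$ give $\mathbb E\sigma\le4/v$. Whether a visit takes place depends only on earlier visits. The left side of (10) is thus at most

$$\frac2{F(u)}\,\mathbb E[4/V;\ V>4u]\le8R_F(u).$$

**Lemma 1 (local measurement).** Let $\gamma/8<\epsilon\le1$ and $\lambda\ge1$. There is a routine that returns a point $x$ of a given leaf and an estimate $\bar Y$ with

$$\Pr(|\bar Y-\Delta(x)|>\epsilon)\le4Ge^{-\lambda}.$$

It does not use $F$, and its expected cost is at most $5000\,\Psi_\lambda(F,\epsilon)$.

*Proof.* For $j=0,1,\ldots$, put $u_j=2^j\epsilon$ and

$$n_j=\lceil256\lambda u_j/\epsilon^2\rceil+1\le258\lambda u_j/\epsilon^2.$$

Round $j$ uses fresh randomness and proceeds as follows.

1. Draw $t$ uniformly from $\{1,\ldots,n_j\}$. Run the search at level $u_j$ for $t$ steps, and let $x$ be the reference used at step $t$.
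2. Take $n_j$ fresh observations at $x$. If $\hat v\le32u_j$, return $(x,\bar Y)$. Otherwise begin the next round.

*Accuracy.* Always $\hat v\le2$, and $u_{G-4}>1/16$, so there are at most $G$ rounds. When $\hat v\le32u_j$, each term of the radius in (8) is at most $\epsilon/2$. Apply (8) conditionally on $x$ and take a union bound over rounds.

*Cost.* Round $j$ costs at most $3n_j$. By (10), its reference is loud with probability at most $8R_F(u_j)/n_j$. At a reference that is not loud, Markov's inequality gives $\Pr(\hat v>32u_j)\le1/8$. The round therefore returns with probability at least $3/4$ whenever $n_j\ge64R_F(u_j)$.

Take any $u\ge\epsilon$ with $s=\lambda u/\epsilon^2+R_F(u)$ finite. Let $j_*$ be the first index with $\lambda u_j/\epsilon^2\ge s$. Then $u_{j_*}\ge u$ and $\lambda u_{j_*}/\epsilon^2\le2s$. For every $j\ge j_*$, we have $n_j\ge256s\ge64R_F(u_j)$. The expected cost is at most

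$$3\cdot258\cdot2s\left(\sum_{i\ge0}2^{-i}+\sum_{i\ge1}2^i4^{-i}\right)\le5000s.$$

Take the infimum over $u$. □

**The tree phase.** Let $k_0$ be the first depth with $\epsilon_{k_0}\le1$. Then $\epsilon_{k_0}>1/2$ and $0\le D-k_0\le G$. Open all cells at depth $k_0$, and process open cells in a fixed order.

To test a depth-$k$ cell, choose one of its leaves uniformly and apply Lemma 1 with $\epsilon=\epsilon_k$. The cell *passes* if $|\bar Y|+2\epsilon_k\le\tau$.

- A cell of depth less than $D$ is tested once, with $\lambda=\bar\ell$. If it fails, its children are opened.
- A leaf is tested until it passes. Its $r$-th test uses $\lambda=r\bar\ell$.

Report INSENSITIVE when the passed cells cover $\mathcal Z$. Let $T_1\le\infty$ be the cost of this phase if it is never interrupted.

Call a test *accurate* if $|\bar Y-\Delta(x)|\le\epsilon_k$. Given the past, a test is inaccurate with probability at most

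$$\delta=4Ge^{-\bar\ell}=\frac{\alpha}{2^{d+2}G}.$$

An accurate test passes only if $|\Delta|\le\tau$ throughout the cell. It does pass if some point of the cell has $m\ge4\epsilon_k$.

**The fallback.** We use a slot scan as in the source paper's Theorem 4. Query each leaf centre $\lceil32\gamma^{-2}\log(4\cdot2^{dD}/\alpha)\rceil$ times, at total cost $T_{\rm scan}$. Let $\hat M$ be the largest absolute sample mean. By Hoeffding's inequality, with probability at least $1-\alpha/2$,

$$M-3\gamma/8\le\hat M\le M+\gamma/4.$$

Report SENSITIVE if $\hat M>\tau+\gamma/4$, INSENSITIVE if $\hat M\le\tau-\gamma/2$, and UNRESOLVED otherwise. On the displayed event, no decisive report is wrong and every instance with $|M-\tau|\ge\gamma$ is resolved.

The full procedure runs the tree phase for at most $T_{\rm scan}$ pairs. If it has not reported by then, it runs the fallback on fresh data. Hence $T\le2\min\{T_1,T_{\rm scan}\}$.

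**Validity.** Suppose $M>\tau$, and fix a maximizer of $|\Delta|$. A report from the tree phase requires an inaccurate test on a cell containing that point. There are at most $G$ such cells above the leaves, and one leaf. The probability is at most

$$G\delta+\sum_{r\ge1}4Ge^{-r\bar\ell}\le(G+2)\delta\le\alpha/2.$$

Together with the fallback guarantee, this proves validity.

**Spend.** Assume (H1). Let $k(z)$ be the first depth with $4\epsilon_k\le m(z)$. Then $k_0<k(z)\le D$ and $m(z)/8<\epsilon_{k(z)}\le m(z)/4$. The depth-$k$ cell containing $z$ is opened with probability at most $\delta^{(k-k(z))_+}$.

By (3), repeated tests of a leaf multiply its cost bound by at most $\sum_r r\delta^{r-1}\le2$. A depth-$k$ cell has volume $(\epsilon_k/L)^d$, and its test uses a uniformly chosen leaf. Therefore

$$\mathbb ET_1\le10^4\int_{\mathcal Z}\sum_{k=k_0}^D\delta^{(k-k(z))_+}\Big(\frac L{\epsilon_k}\Big)^d\Psi_{\bar\ell}(F_z,\epsilon_k)\,dz.$$

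Each step from $k(z)$ toward the root multiplies the summand by at most $2^{-d}$. Each step toward the leaves multiplies it by at most $2^{d+2}\delta\le1/2$. The sum is thus at most three times its term at $k(z)$. That term is at most $8^{d+2}(L/m(z))^d\Psi_{\bar\ell}(F_z,m(z))$. Since $T\le2T_1$, we obtain (4).

The law used to draw references within a leaf entered only through $F$. This proves the last assertion of the theorem. □

## B CAP ALTERNATIVES AND PROOF OF THEOREM 2

Assume (H1)–(H2). Let $N_z$ count the queries in $B_z$, and put

$$I_z=16\sum_{t\le T}\mathbf 1\{x_t\in B_z\}\frac{m(z)^2}{\max\{v(x_t),m(z)\}}.$$

The next lemma bounds $I_z$ from below with constant probability. An expectation bound would not suffice for Theorem 3, because a rarely found quiet reference could dominate the expectation.

**Lemma 2 (information in each cap).** If a procedure has wrong-report probability at most $\alpha$ under every oracle, then, for every $z$,

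$$P_\nu(\text{INSENSITIVE and }I_z\le\ell/8)\le3/8.$$

*Proof.* Let $s$ be the sign of $\Delta(z)$, with $s=1$ at zero. Put

$$\eta(x)=\big(\tau+m(z)/8-L\|x-z\|-s\Delta(x)\big)_+,\qquad \Delta'=\Delta+s\eta.$$

The function $s\Delta'$ is a maximum of two $L$-Lipschitz functions, and $|\Delta'(z)|>\tau$. By (H2),

$$\eta(x)\le\big(\tfrac98m(z)-\tfrac{15}{16}L\|x-z\|\big)_+,$$

so $\eta$ vanishes outside $B_z$. Where $\eta>0$, we also have $s\Delta+\eta\le9/16$.

Define an oracle $\nu'$ with mean $\Delta'$ pointwise, suppressing the argument $x$.

- If $\eta=0$, put $\nu'=\nu$.
- If $v\ge4\eta>0$, put $\nu'(dy)=(1+s\eta(y-\Delta)/v)\,\nu(dy)$. The added term has absolute value at most $1/2$. Since $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, we get $\mathrm{KL}(\nu\|\nu')\le\eta^2/v$.
- If $v<4\eta$, mix $\nu$ with a point mass at $s$ of weight $\pi=\eta/(1-s\Delta)$. Then $\mathrm{KL}(\nu\|\nu')\le-\log(1-\pi)\le\eta/(1-s\Delta-\eta)\le3\eta$.

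In the last two cases the divergence is at most $12\eta^2/\max\{v,\eta\}$. This expression increases with $\eta$, and $\eta\le9m(z)/8$. The divergence of each query is therefore at most its contribution to $I_z$.

Modify the procedure to quit without a decision before any query that would make $I_z$ exceed $\ell/8$. Here $I_z$ is computed from the fixed variance function of $\nu$. By the chain rule, the modified transcripts under $\nu$ and $\nu'$ have divergence at most $\ell/8$ at every finite horizon.

Let $E_n$ be the event that the modified procedure reports INSENSITIVE within $n$ queries. Then $P_{\nu'}(E_n)\le\alpha$. Data processing and the bound $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$ give

$$P_\nu(E_n)\le\frac{\ell/8+\log2}{\ell}\le\frac38.$$

Let $n\to\infty$. □

**Lemma 3 (averaging over caps).** For every $x\in\mathcal Z$,

$$L^d\int_{\mathcal Z}\mathbf 1\{x\in B_z\}\,m(z)^{-d}\,dz\le6^d.$$

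Consequently, on every transcript,

$$T\ge(L/6)^d\int_{\mathcal Z}N_z\,m(z)^{-d}\,dz. \tag{11}$$

*Proof.* This is a coarse form of Lemma 1 of Zhao (2026). If $x\in B_z$, then $\|x-z\|\le2m(z)/L$, and (H2) gives $\frac89m(x)\le m(z)\le\frac87m(x)$. All such $z$ lie in a cube of side $32m(x)/(7L)$. The left side of the first display is therefore at most $(36/7)^d$. Summing over queries gives (11). □

**Proof of Theorem 2.** A valid procedure reports INSENSITIVE with probability at least $1-2\alpha\ge7/8$. Lemma 2 yields

$$P_\nu(I_z>\ell/8)\ge1/2. \tag{12}$$

Hence $\mathbb EI_z\ge\ell/16$, and so

$$\mathbb EN_z\ge\frac{\ell\max\{m(z),\inf_{B_z}v\}}{256\,m(z)^2}.$$

Apply (11). □

## C PROOFS OF THEOREM 3 AND PROPOSITION 2

**Rare-jump oracles.** Given a Borel function $v:\mathcal Z\to[0,1/4]$, let a query at $x$ return $\Delta(x)+\xi$, where

$$\Pr(\xi=\tfrac12)=\Pr(\xi=-\tfrac12)=2v(x),\qquad \Pr(\xi=0)=1-4v(x). \tag{13}$$

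This oracle takes values in $[-1,1]$ and has mean $\Delta$ and variance $v$. Write $p_w$ for the mass function of $\xi$ at variance $w$. For each outcome,

$$p_w(\xi)\ge(1-4w)\,p_{w'}(\xi)\qquad\text{whenever }w'\le w. \tag{14}$$

Cut each leaf into $n$ congruent slabs along its first coordinate, and call them *tiles*. In the *independent model*, each tile $i$ of leaf $c$ has a constant variance $V_i\sim F_c$, independently of all other tiles. The procedure may return to any tile at any time.

**Lemma 4 (search lower bound).** Consider any procedure in the independent model. Let $B$ be a union of leaves, and let $u,\rho>0$ satisfy $R_{F_c}(u)\ge\rho$ for every leaf $c\subseteq B$. Let $N_B$ count the queries in $B$, and let $N_B^{\le u}$ count those made at variance at most $u$. Then

$$\Pr\big(N_B^{\le u}\ge1/u\big)\le5\,\mathbb EN_B/\rho.$$

*Proof.* Put $K=\lceil1/u\rceil$. Fix a tile $i\subseteq B$ whose law $F$ has $F(u)>0$; the other tiles contribute nothing to $N_B^{\le u}$. Let $N_i$ count its queries.

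Generate the successive noise values of each tile in advance. The event $\{N_i\ge t\}$ is determined by the first $t-1$ noise values of tile $i$ and by randomness independent of that tile. Thus (14) gives, for $w'\le w$,

$$\Pr(N_i\ge t\mid V_i=w)\ge(1-4w)^{t-1}\Pr(N_i\ge t\mid V_i=w'),$$

with $0^0=1$. Define

$$a_t=\Pr(N_i\ge t\mid V_i\le u),\qquad b_t=F(u)+\mathbb E[(1-4V_i)^{t-1};\ V_i>u].$$

Averaging the preceding inequality over $w'\le u$ and $w>u$ shows that $\Pr(N_i\ge t)\ge a_tb_t$. Both sequences are nonincreasing, so Chebyshev's sum inequality gives

$$\mathbb EN_i\ge\frac1K\Big(\sum_{t=1}^Ka_t\Big)\Big(\sum_{t=1}^Kb_t\Big).$$

For $u<w\le1/4$,

$$\sum_{t=1}^K(1-4w)^{t-1}\ge\frac{1-e^{-4}}{4w}\ge\frac1{5w}.$$

Also $KF(u)\ge F(u)/u$. Hence $\sum_{t\le K}b_t\ge F(u)R_F(u)/5$, and

$$\mathbb E[\min\{N_i,K\};\ V_i\le u]=F(u)\sum_{t=1}^Ka_t\le5K\,\mathbb EN_i/\rho.$$

If $N_B^{\le u}\ge1/u$, then $\sum_{i\subseteq B:\,V_i\le u}\min\{N_i,K\}\ge K$. Sum over tiles and apply Markov's inequality. □

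**Reduction to the independent model.** A realization of the independent model need not have exactly the prescribed profiles. A coupling removes this difficulty.

Let $t^*=\sup_{\nu\in\mathcal K}\mathbb E_\nu T$, which we may assume finite. Truncate the procedure after $n_0=\lceil16t^*\rceil+1$ queries, reporting UNRESOLVED if it has not stopped. Its wrong-report probability remains at most $\alpha$. On each member of $\mathcal K$, it reports INSENSITIVE with probability at least $7/8-1/16=13/16$.

Let $Q_c:[0,1]\to[0,1/4]$ be a nondecreasing quantile function of $F_c$. Independently in each leaf, give the tiles the ranks $1,\ldots,n$ in uniformly random order. On a tile of rank $j$, at relative first coordinate $y\in[0,1]$, set

$$v=Q_c\big((j-1+y)/n\big).$$

Every realization of this *permuted model*, with responses (13), belongs to $\mathcal K$.

Couple the two models as tiles are first visited. On a first visit, draw $U$ uniformly from $(0,1)$. Use variance $Q_c(U)$ in the independent model and rank $j=\lceil nU\rceil$ in the permuted model. If that rank is already used in the leaf, draw an unused rank uniformly and declare failure. This has probability at most $n_0/n$ for each new tile.

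Otherwise, the two variances differ on the tile by at most $\omega=Q_c(j/n)-Q_c((j-1)/n)$. Telescoping gives $\mathbb E\omega\le1/(4n)$. Each response on the tile can be coupled to disagree with probability at most $4\omega$. There are at most $n_0$ visited tiles, each with at most $n_0$ responses. The transcripts therefore differ with probability at most $2n_0^2/n$.

For large $n$, the truncated procedure in the independent model thus satisfies

$$\mathbb ET\le t^*+2n_0^3/n,\qquad \Pr(\text{INSENSITIVE})\ge3/4.$$

Lemma 2 applies to every realization of that model. Averaging gives

$$\Pr(I_z>\ell/8)\ge3/8\qquad\text{for every }z. \tag{15}$$

**Proof of Theorem 3.** Work in the independent model. Fix $z$, and write

$$m=m(z),\qquad s=\min_{x\in B_z}\Psi_\ell(F_x,m),\qquad u=\frac{sm^2}{2\ell}.$$

We show that $\mathbb EN_z\ge2^{-18}s$.

*Case $u<256m$.* Here $s<512\ell/m$. Since $I_z\le16mN_z$, (15) gives

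$$\mathbb EN_z\ge\frac{3\ell}{1024m}\ge2^{-18}s.$$

*Case $u\ge256m$.* By (2), $R_{F_x}(u)\ge s-\ell u/m^2=s/2$ throughout $B_z$. Suppose $N_{B_z}^{\le u}<1/u$ and $N_z\le s/512$. Separating the queries at variance at most $u$ from the others gives

$$I_z\le\frac{16m}{u}+\frac{16m^2}{u}\cdot\frac s{512}\le\frac1{16}+\frac\ell{16}\le\frac\ell8.$$

Thus (15), Lemma 4, and Markov's inequality yield

$$\frac38\le\frac{10\,\mathbb EN_z}{s}+\frac{512\,\mathbb EN_z}{s}.$$

This again gives $\mathbb EN_z\ge2^{-18}s$.

Integrate using (11) and let $n\to\infty$. □

**Proof of Proposition 2.** Use the same reduction. Let $X_z$ count the distinct references queried in $B_z$. Apply Lemma 3 to these references. Since $m\equiv\gamma$ and $2^D<16L/\gamma$, we get $\int\mathbb EX_z\,dz\le96^dk$. Hence $\mathbb EX_z\le96^dk$ on a set of volume at least $2^d-1\ge1$.

Choose $u>0$ with $F(u)\le1/(8\cdot96^dk)$. The variance of a newly visited tile is independent of the past. For $z$ in the preceding set, the probability of ever querying a variance at most $u$ in $B_z$ is therefore at most $F(u)\mathbb EX_z\le1/8$. By (15),

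$$\Pr(16\gamma^2N_z/u>\ell/8)\ge1/4.$$

Thus $\mathbb EN_z\ge\ell u/(512\gamma^2)$ on that set. Apply (11) and let $n\to\infty$. □

## D PROOF OF THEOREM 4

Let $b=\epsilon_D/L\asymp\gamma$ be the side of a leaf. Put

$$w=\gamma^{1-\theta}=\gamma^{\beta(d+2)/(d+2\beta)},\qquad r=w^{1/\beta}.$$

As $\gamma\to0$, the quantities $w$, $\gamma/w$, and $r/b$ all tend to zero. Moreover,

$$\frac{(\gamma/r)^d}{w}=\frac w{\gamma^2}=\gamma^{-1-\theta}. \tag{16}$$

**Part (a): a procedure designed for one oracle.** In Theorem 1, prescribe on each leaf the point mass at a zero of $v$. The resulting procedure is valid for every oracle. On the given oracle, each profile is a point mass at zero, so $\Psi_{\bar\ell}(F_z,\gamma)\le2\bar\ell/\gamma$. Apply (4).

**Part (b): hidden zeros.** Cut each leaf into $n=\lfloor b/(2r)\rfloor^d$ congruent cubes, each of side at least $2r$. Independently in every leaf, select one cube uniformly. Let $\Gamma$ be the set of centres of the selected cubes, and use the oracle (13) with

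$$v(x)=\min\{w,\operatorname{dist}(x,\Gamma)^\beta\}.$$

For small $\gamma$ we have $w\le1/8$, and every realization belongs to $\mathcal H_\beta$. Outside the selected cubes, $v=w$.

Fix $z$. The set $B_z$ contains at most $\kappa=21^d$ leaves. Put $K=\lceil1/w\rceil$ and

$$n_1=\min\left\{\frac{n}{4e^8\kappa w},\ \frac{\ell w}{256\gamma^2}\right\}.$$

By (16), $n_1\asymp\gamma^{-1-\theta}$.

Fix a leaf in $B_z$, and condition on the selections in all other leaves. Let $P_i$ be the transcript law when its cube $i$ is selected. Let $P_0$ be the law when the variance is $w$ throughout this leaf. Let $E_i$ be the event that cube $i$ receives its $K$-th query among the first $\lfloor n_1\rfloor$ queries in $B_z$.

Before that query, exactly $K-1$ responses have come from cube $i$. Responses elsewhere have the same conditional law under $P_i$ and $P_0$. Hence (14) gives

$$P_0(E_i)\ge(1-4w)^{K-1}P_i(E_i)\ge e^{-8}P_i(E_i).$$

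At most $n_1/K$ of the events $E_i$ occur on any transcript, so

$$\frac1n\sum_{i=1}^nP_i(E_i)\le\frac{e^8n_1}{nK}\le\frac1{4\kappa}.$$

Take a union bound over the leaves in $B_z$. With probability at least $3/4$, no selected cube receives $K$ of the first $\lfloor n_1\rfloor$ queries there. On this event, if $N_z\le n_1$, then for small $\gamma$

$$I_z\le\frac{16\kappa\gamma}{w}+\frac{16\gamma^2n_1}{w}\le\frac\ell8.$$

Inequality (12) holds for every realization. It follows that $\Pr(N_z>n_1)\ge1/4$, so $\mathbb EN_z\ge n_1/4$ for every $z$. By (11), the cost averaged over the selections is at least $c\gamma^{-(d+1+\theta)}$. Some realization costs at least this average.

**Part (c): the general procedure.** For small $\gamma$ we have $r\le b$. The points of a leaf within distance $r$ of one of its zeros have volume at least $r^d$ and variance at most $w$. Hence

$$F_z(w)\ge(r/b)^d,\qquad R_{F_z}(w)\le\frac{(b/r)^d}{w}.$$

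Taking $u=w\ge\gamma$ in (2) and using (16) gives $\Psi_{\bar\ell}(F_z,\gamma)\le C\bar\ell\gamma^{-1-\theta}$. Theorem 1 completes the proof. □
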